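# γ-ACTIVE CONSTRAINTS AND A HIRSCH-TYPE THEOREM FOR BOUNDED CONVEX SEMI-INFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We use γ-active constraints to attach a vertex-edge graph to an arbitrary system of finite valued convex inequalities in $\mathbb R^n$, $n\ge2$, with a nonempty bounded solution set. A feasible point is a γ-vertex if its linearized γ-active constraints have rank $n$, and two γ-vertices are adjacent if their common γ-active constraints have rank at least $n-1$. If the feasible set has diameter at most $\rho\gamma$, $\rho\ge1$, we prove that this graph has diameter $O(n\sqrt{\rho\log n})$, whatever the number of constraints and with no constraint qualification. For $\rho\ge288n^2$ we construct systems that require $n\sqrt\rho/36$ steps, so in this range the bound is optimal up to the factor $\sqrt{\log n}$. We also prove that, for every linear objective, every γ-vertex is joined to an exact optimal solution by a monotone path of length $O(n^2\sqrt\rho\log(n\rho))$.*

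**Keywords** Active constraints; Diameter; Monotone paths; Semi-infinite programming; Simplex method.

**Mathematics Subject Classification** 90C34; 90C25; 52B05.

## 1. INTRODUCTION

Much of linear programming rests on the graph of the feasible polytope. A vertex is a point where $n$ independent constraints are active, an edge keeps $n-1$ of them active, and an optimal solution can be reached along finitely many improving edges. The question of how many edges are needed is the subject of the Hirsch conjecture and its successors [12, 17]. Recovering this picture for infinitely many constraints is a long-standing aim of semi-infinite programming (see [9]).

We consider problems of the form

$$\text{Inf } c'x\qquad s.t.\ f_t(x)\le0,\quad t\in T, \tag{1}$$

where $n\ge2$, $c\in\mathbb R^n$, the set $T$ is arbitrary, and each $f_t:\mathbb R^n\to\mathbb R$ is convex. The feasible set $F$ is assumed to be nonempty and bounded. We write $F^{opt}$ for the solution set and put $\operatorname{gap}(x):=c'x-\min_{y\in F}c'y$.

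Anderson and Lewis [2] extended the simplex method to a class of linear semi-infinite problems, and Anderson, Goberna and López [1] studied possibly infinite edge trajectories on quasi-polyhedral sets. The recent geometric simplex method of Smith and Ryan [18] assumes that the positive slacks at extreme points are bounded away from zero. A similar quantity governs the bound of Kitahara and Mizuno [13] for finite problems. For general convex bodies, Larman and Rogers [14] constructed continuous paths in the one-skeleton. In general, however, there is no graph whose steps can be counted. The set $F$ may have no edges, and an extreme point may have no active constraint.

Goberna, López and Todorov [10, 11] addressed the lack of active constraints in linear systems by considering the constraints that are active within distance $\gamma$ of a point. Martínez-Legaz, Todorov and Zetina [15] carried this idea over to convex systems. With $B_n$ the open Euclidean unit ball and $f_t^*$ the conjugate of $f_t$, they defined

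$$W_L(x,\gamma):=\{u\in\mathbb R^n\mid u'y=f_t^*(u)\text{ for some }t\in T\text{ and }y\in x+\gamma B_n\}.$$

They proved that this set has rank $n$ at every extreme point of $F$ [15, Proposition 34(iii)]. Thus γ-active constraints restore the vertices of linear programming. We ask whether they also restore its paths.

**Definition 1.** Let $\gamma>0$. A point $x\in F$ is a *γ-vertex* if $\operatorname{rank}W_L(x,\gamma)=n$. Two γ-vertices $x,y$ are *γ-adjacent* if

$$\operatorname{rank}\big(W_L(x,\gamma)\cap W_L(y,\gamma)\big)\ge n-1.$$

A *γ-path of length $N$* is a sequence $x_0,\dots,x_N$ of γ-vertices in which consecutive terms are γ-adjacent. It is *monotone* if $c'x_0\ge\dots\ge c'x_N$.

For a finite linear system and small $\gamma$, this definition gives the usual distances in the graph of the polytope (Remark 7). It remains meaningful when there are no edges.

**Example 2.** Consider the system $\{\frac12(\|x\|^2-1)\le0\}$ in $\mathbb R^2$. For $x\in F$, a unit vector $u$ belongs to $W_L(x,\gamma)$ if and only if $u'x>1-\gamma$. Hence, for small $\gamma$, any two boundary points are joined by a γ-path of length $O(\gamma^{-1/2})$.

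The second notion introduced in [15], based on subdifferentials, gives here $W_\partial(x,\gamma)=\{y\mid\|y\|=1,\ \|y-x\|<\gamma\}$. With $W_\partial$ in place of $W_L$, every step would be shorter than $2\gamma$, and antipodal points would be more than $1/\gamma$ steps apart. This is why we work with $W_L$.

Our main result says that no system behaves worse than the disc, apart from a nearly linear factor in the dimension. All constants implicit in $O(\cdot)$ are absolute.

**Theorem 3.** *Let $\gamma>0$, $\rho\ge1$ and $\operatorname{diam}F\le\rho\gamma$. Any two γ-vertices, and in particular any two extreme points of $F$, are joined by a γ-path of length $O(n\sqrt{\rho\log n})$.*

A simplex-type method needs paths along which the objective does not get worse. These exist from every starting point. They reach an exact solution after a number of steps that does not depend on $c$.

**Theorem 4.** *Let $\gamma>0$, $\rho\ge1$ and $\operatorname{diam}F\le\rho\gamma$, and let $x_0$ be a γ-vertex. The following statements hold:*

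(i) *For every $\epsilon\in]0,1[$ there is a monotone γ-path of length $O(n\sqrt\rho\log(n\rho/\epsilon))$ from $x_0$ to a point $x$ with $\operatorname{gap}(x)\le\epsilon\operatorname{gap}(x_0)$.*

(ii) *There is a monotone γ-path of length $O(n^2\sqrt\rho\log(n\rho))$ from $x_0$ to a point of $F^{opt}$.*

The product $n\sqrt\rho$ cannot be improved.

**Theorem 5.** *Let $n\ge2$ and $\rho\ge288n^2$. There exist a problem (1) with finitely many affine constraints, a number $\gamma>0$ with $\operatorname{diam}F\le\rho\gamma$, and an extreme point $x_0$ of $F$ such that every γ-path, monotone or not, from $x_0$ to a point $x$ with $\operatorname{gap}(x)\le\frac12\operatorname{gap}(x_0)$ has length at least $n\sqrt\rho/36$.*

So in each fixed dimension the worst-case diameter has exact order $\sqrt\rho$ as $\rho\to\infty$, and its dependence on $n$ is determined up to $\sqrt{\log n}$. We do not know whether that factor, or the additional factor $n$ in Theorem 4(ii), is necessary. Like other Hirsch-type bounds, the theorems concern the existence of paths and do not provide a pivot rule.

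The closest quantitative results come from the analysis of the shadow vertex method for finite systems. Dadush and Hähnle [8] bound diameters in terms of the width of the normal cones. For $m$ constraints perturbed by Gaussian noise of size $\sigma$, Bach and Huiberts [4] obtain $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m)$ pivots, and a lower bound of order $\sigma^{-1/2}n^{1/2}$ up to a logarithm. Bach, Black, Huiberts and Kafer [3] obtain polynomial bounds when the right-hand side is randomly perturbed within a feasibility tolerance. The last two articles count exact pivots of a perturbed finite system, so their bounds are not directly comparable with ours, which concern the given system and do not involve the number of constraints.

From [3, 4, 8] we borrow exponentially distributed objectives, their dyadic rescaling, and the use of lower bounds on multipliers to obtain a square root. The idea of following the volume of the normal cones reached from a vertex is due to Bonifas et al. [5]. We add three ingredients. An estimate based on the *second* smallest multiplier removes the need for any lower bound on slacks. A doubling argument removes the logarithm of $\rho$ that dyadic rescaling would produce. A weighted volume inequality yields monotone paths from an arbitrary start.

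Section 2 collects elementary facts. Section 3 proves estimates for polytopes that are uniform in the number of facets. Section 4 derives Theorems 3 and 4 from them, and Section 5 proves Theorem 5.

## 2. PRELIMINARIES

Let $J:=\{(t,u)\mid t\in T,\ u\in\operatorname{dom}f_t^*\setminus\{0_n\}\}$. For $j=(t,u)\in J$ put

$$a_j:=u/\|u\|,\qquad b_j:=f_t^*(u)/\|u\|,\qquad s_j(x):=b_j-a_j'x.$$

Since $f_t=f_t^{**}$ (see [16]) and $F\neq\emptyset$, we have $F=\{x\mid s_j(x)\ge0,\ j\in J\}$.

For $x\in F$, a vector $u\neq0_n$ belongs to $W_L(x,\gamma)$ if and only if $s_{(t,u)}(x)<\gamma$ for some $t$. If $u$ is γ-active at two feasible points through different indices $t$, the index with the smaller value of $f_t^*(u)$ serves for both. Therefore, for $x,y\in F$,

$$\operatorname{span}\big(W_L(x,\gamma)\cap W_L(y,\gamma)\big)=\operatorname{span}\{a_j\mid s_j(x)<\gamma,\ s_j(y)<\gamma\}. \tag{2}$$

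We use (2) without further comment. A *basis* is a set of $n$ indices whose vectors $a_j$ are linearly independent. The first lemma is a version of the usual purification procedure.

**Lemma 6.** *Let $x$ be a γ-vertex and $0<\eta\le\gamma$. There is a monotone γ-path of length at most $n$ from $x$ to an η-vertex.*

*Proof.* Let $B$ be a basis with $s_j(x)<\gamma$ for $j\in B$, and suppose that $s_i(x)\ge\eta$ for some $i\in B$. Choose a unit vector $d$ with $c'd\le0$ and $a_j'd=0$ for $j\in B\setminus\{i\}$. Let $y$ be the last point of $F$ on the ray $x+\mathbb R_+d$. Since $y+\eta d\notin F$, some $k\in J$ satisfies

$$0\le s_k(y)<\eta\,a_k'd\le\eta.$$

In particular $a_k'd>0$, so $(B\setminus\{i\})\cup\{k\}$ is a basis. The slacks indexed by $B\setminus\{i\}$ have not changed. Hence $y$ is a γ-vertex, γ-adjacent to $x$, and its basis has one more slack below $\eta$. We repeat this at most $n$ times. □

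**Remark 7.** Consider a finite linear system. By compactness, for small $\gamma$, any constraints that are simultaneously γ-active at a point of $F$ are simultaneously active at some point of $F$. Each γ-vertex then determines a unique vertex, and γ-adjacent points determine equal or adjacent vertices. So the shortest γ-path between two vertices has the same length as the shortest edge path. The required $\gamma$ may be extremely small, and Theorem 3 does not imply the polynomial Hirsch conjecture.

**Lemma 8.** *Let $\eta>0$ and let $I_0\subset J$ be finite. There exist a finite set $I$ with $I_0\subset I\subset J$ and a number $\theta\in]0,\eta]$ such that*

$$P:=\{x\mid a_j'x\le b_j+\theta,\ j\in I\}$$

*is an $n$-dimensional polytope with $F\subset P\subset F+\eta B_n$. If $p_0,\dots,p_N$ is a τ-path for the system defining $P$, and $x_i\in F$ satisfy $\|x_i-p_i\|\le\tau$, then $x_0,\dots,x_N$ is a $2\tau$-path for (1).*

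*Proof.* The compact set $\{x\mid\operatorname{dist}(x,F)=\eta\}$ is covered by the open sets $\{x\mid s_j(x)<-\theta\}$, where $j\in J$ and $0<\theta\le\eta$. A finite subcover gives $I\supset I_0$ and $\theta$ for which $P$ misses that compact set. Since $P$ is convex and contains $F+\theta B_n$, the first statement follows. If $s_j(p_i)+\theta<\tau$, then $s_j(x_i)<2\tau$, which proves the second. □

## 3. PATHS IN POLYTOPES

Throughout this section, $P=\{x\mid a_j'x\le b_j,\ j\in I\}$ is any $n$-dimensional polytope with $I$ finite, $\|a_j\|=1$ and $\operatorname{diam}P\le1$, and $\tau\in]0,1]$. Slacks and τ-paths refer to this system. A *vertex path* is a τ-path consisting of vertices of $P$. Every edge path is a vertex path. We write $d(p,q)$ for the least length of a vertex path from $p$ to $q$.

### 3.1. The Second Smallest Multiplier

Triangulate the normal cone of each vertex into simplicial cones generated by vectors $a_j$ active at that vertex. We call the interiors of these cones *cells*. They are disjoint and cover $\mathbb R^n$ up to a null set.

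If $z$ lies in a cell, then $z'x$ has a unique maximizer $x(z)$ on $P$, and $z=\sum_{j\in B}\lambda_j(z)a_j$, where $B$ is the basis generating the cell and all $\lambda_j(z)>0$. Let $\lambda(z)$ be the second smallest of these $n$ multipliers. We have

$$z'(x(z)-y)=\sum_{j\in B}\lambda_j(z)s_j(y)\qquad\text{for all }y\in P. \tag{3}$$

We call a line $z(t)=z+tv$ *regular* if $z(t)$ lies in a cell for all but finitely many $t$, and the line meets neither the normal cone of a face of dimension at least two nor a face of codimension two of a closed cell. All the excluded cones have dimension at most $n-2$. So, for fixed $v$, the line is regular for almost every $z$. Along a regular line, $1/\lambda(z(t))$ is locally bounded, and successive values of $x(z(t))$ are joined by edges.

**Lemma 9.** *Let $z(t)=z+tv$ be regular, and let $t_0<t_1$ be such that $z(t_0)$ and $z(t_1)$ lie in cells. Put $x_t:=x(z(t))$ and*

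$$\Delta:=v'(x_{t_1}-x_{t_0}),\qquad\Lambda:=\int_{t_0}^{t_1}\frac{dt}{\lambda(z(t))}.$$

*There is a vertex path from $x_{t_0}$ to $x_{t_1}$, along which $v'x$ does not decrease, of length at most $1+4\sqrt{\Delta\Lambda/\tau}$.*

*Proof.* Put $M(t):=v'x_t$. If $z(r)$ and $z(t)$ lie in cells, the optimality of $x_t$ and $x_r$ gives

$$0\le z(t)'(x_t-x_r)\le(t-r)(M(t)-M(r)). \tag{4}$$

Hence $M$ is a nondecreasing step function, and $\Delta=0$ implies $x_{t_0}=x_{t_1}$. Assume $\Delta>0$, and put $\alpha:=\sqrt{\tau\Lambda/\Delta}$ and $\beta:=\sqrt{\tau\Delta/\Lambda}$, so that $\alpha\beta=\tau$.

Cut $]t_0,t_1[$ at the points where $\int_{t_0}^t dr/\lambda(z(r))$ is a multiple of $\alpha$, and at the jumps of $\lfloor(M(t)-M(t_0))/\beta\rfloor$. The number $q$ of cuts is at most $\Lambda/\alpha+\Delta/\beta=2\sqrt{\Delta\Lambda/\tau}$.

Consider one of the resulting open intervals, of length $l$. The integral of $1/\lambda$ over it is at most $\alpha$, so it contains a point $t$ with $z(t)$ in a cell and $\lambda(z(t))\ge l/\alpha$. For every $r$ in the interval with $z(r)$ in a cell, (4) yields

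$$z(t)'(x_t-x_r)<l\beta\le\tau\lambda(z(t)).$$

By (3), the $n-1$ constraints with the largest multipliers at $z(t)$ have slack less than $\tau$ at every such $x_r$. Thus the first and last vertices of the interval are τ-adjacent. Each cut is crossed by at most one edge, so the total length is at most $2q+1$. □

The next lemma refines the multiplier estimates of [3, 4]. It would be false for the smallest multiplier, whose reciprocal is not integrable. It will be important that it holds on each cell separately.

**Lemma 10.** *Let $K$ be a cell, and let $w>0$ be an integrable function on $K$ whose logarithm is $L$-Lipschitz. Then*

$$\int_K\frac{w(z)}{\lambda(z)}\,dz\le2nL\int_Kw(z)\,dz.$$

*Proof.* Normalize $w$ to be a probability density on $K$. Let $a_j$ be a generator of $K$, let $r>0$, and let $E\subset K$ be measurable with $E+ra_j\subset E$. Then

$$\Pr(E\cap\{\lambda_j>r\})\ge\Pr(E+ra_j)\ge e^{-Lr}\Pr(E),$$

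so $\Pr(E\cap\{\lambda_j\le r\})\le Lr\Pr(E)$. Applying this with $E=K$ and with $E=\{\lambda_i\le r\}$, $i\ne j$, we obtain $\Pr(\lambda_i\le r,\ \lambda_j\le r)\le(Lr)^2$. Hence $\Pr(\lambda\le r)\le(nLr)^2$, and

$$\mathbb E(1/\lambda)\le\int_0^\infty\min\{1,(nL/y)^2\}\,dy=2nL.\qquad\square$$

### 3.2. The Diameter

Let $\mu$ be the probability measure on $\mathbb R^n$ with density proportional to $e^{-\|z\|}$, and let $g$ have law $\mu$. The norm $\|g\|$ has a gamma distribution and is independent of $g/\|g\|$. We have $\mathbb E\|g\|=n$, and $\mathbb Ee^{\sigma\|g\|}=(1-\sigma)^{-n}\le2$ for $0<\sigma\le1/(2n)$.

Fix a vertex $p$. For real $k\ge1$, let $A_k$ be the union of the cells on which $d(p,x(z))\le k$. Given $\sigma\in]0,1]$, we call a measurable set $A$ *σ-thick* if

$$\Pr(z+\sigma g\in A)\ge3/4\quad\text{for some }z\text{ with }\|z\|\le2n.$$

**Lemma 11.** *The following statements hold:*

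(i) *If $A$ is σ-thick, then $\mu(A)\ge(\sigma/e^3)^n$.*

(ii) *The set $A_1$ is $\tau/(4n)$-thick.*

(iii) *Let $k\ge1$, $0<\sigma\le1/(2n)$ and $l:=2+100n\sqrt{\sigma/\tau}$. Then $A_{k+l}$ is σ-thick or $\mu(A_{k+l})>2\mu(A_k)$.*

*Proof.* (i) Since $e^{-\|y-z\|/\sigma}\le e^{\|z\|}e^{-\|y\|}$, we have $3/4\le\sigma^{-n}e^{2n}\mu(A)$.

(ii) Let $B$ be a basis active at $p$, and put $z:=\sum_{j\in B}a_j$, $\sigma:=\tau/(4n)$ and $q:=x(z+\sigma g)$. Then

$$\sum_{j\in B}s_j(q)=z'(p-q)\le\sigma g'(q-p)\le\sigma\|g\|.$$

With probability at least $3/4$ we have $\|g\|<4n$, and then $q$ is τ-adjacent to $p$.

(iii) Put $A:=A_{k+l}$ and suppose that both alternatives fail. Let $z$ be independent of $g$, with law $\mu$ conditioned on $A_k$, and put $z(t):=z+t\sigma g$. Almost surely this line is regular and $z(0),z(1)$ lie in cells.

Since $A_k$ is invariant under positive scaling, $\mathbb E\|z\|=n$, and so $\Pr(\|z\|\le2n)\ge1/2$. As $A$ is not σ-thick, it follows that $\Pr(z(1)\notin A)\ge1/8$. Define

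$$\Lambda_A:=\int_0^1\frac{\mathbf 1_A(z(t))}{\lambda(z(t))}\,dt.$$

Given $g$ and $t\in[0,1]$, the density of $z(t)$ with respect to $\mu$ is at most $e^{\sigma\|g\|}/\mu(A_k)$. Since $A$ is a union of cells, Lemma 10 gives

$$\mathbb E\Lambda_A\le\frac{2\cdot2n\,\mu(A)}{\mu(A_k)}\le8n.$$

If $z(1)\notin A$, apply Lemma 9 up to a time just before the line first enters a cell outside $A$, and then add one edge. Here $\Delta\le\sigma\|g\|$. The resulting path starts at distance at most $k$ from $p$ and ends at distance greater than $k+l$. Therefore $l-2\le4\sqrt{\sigma\|g\|\Lambda_A/\tau}$ on this event. By the Cauchy–Schwarz inequality,

$$\frac{l-2}{8}\le4\sqrt{\frac\sigma\tau\,\mathbb E\|g\|\,\mathbb E\Lambda_A}\le4\sqrt8\,n\sqrt{\sigma/\tau}.$$

This contradicts the definition of $l$, since $32\sqrt8<100$. □

The thickness given by (ii) deteriorates as $\tau\to0$. We now use (iii) to obtain a thickness that depends only on $n$.

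**Lemma 12.** *There exist $k=O(n/\sqrt\tau)$ and $\sigma\in[1/(4n^3),1/(4n)]$ such that $A_k$ is σ-thick.*

*Proof.* If $\tau\ge n^{-2}$, this is Lemma 11(ii). Assume $\tau<n^{-2}$ and put $\sigma_*:=1/(4n^3)$. Starting from $k_0:=1$, define

$$m_i:=\mu(A_{k_i}),\qquad\sigma_i:=\min\{\sigma_*,e^4m_i^{1/n}\},\qquad k_{i+1}:=k_i+2+100n\sqrt{\sigma_i/\tau},$$

and stop as soon as $A_{k_{i+1}}$ is $\sigma_*$-thick.

At every step before the last one, $m_{i+1}>2m_i$. By Lemma 11(iii), we only have to check this when $A_{k_{i+1}}$ is $\sigma_i$-thick and $\sigma_i<\sigma_*$. In that case Lemma 11(i) gives $m_{i+1}\ge e^nm_i$.

By Lemma 11(i) and (ii), $m_0\ge(\tau/(4e^3n))^n$. Since $n<\tau^{-1/2}$, the process stops after $O(n\log(1/\tau))$ steps.

The values $\sigma_i<\sigma_*$ increase geometrically, with ratio at least $2^{1/n}$, so their square roots add up to $O(n\sqrt{\sigma_*})$. If $\sigma_i=\sigma_*$, then $m_i\ge(\sigma_*/e^4)^n$, so there are $O(n\log n)$ such steps. Thus

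$$\sum_i\sqrt{\sigma_i}=O(n\sqrt{\sigma_*}\log n)=O(1).$$

The final value of $k$ is therefore $O(n\log(1/\tau)+n/\sqrt\tau)=O(n/\sqrt\tau)$. □

**Proposition 13.** *Any two vertices $p,q$ of $P$ satisfy $d(p,q)=O(n\sqrt{(\log n)/\tau})$.*

*Proof.* Apply Lemma 12 to $p$, and let $z$ be a vector that witnesses the thickness. Choose $0=t_0<t_1=1<t_2<\dots<t_m=1/\sigma$ with $t_{i+1}\le2t_i$ for $i\ge1$ and $m=O(\log n)$. Put $l_i:=t_{i+1}-t_i$ and $x_i:=x(g+t_iz)$. Then $x_0=x(g)$ and $x_m=x(z+\sigma g)$.

Let $\Delta_i$ and $\Lambda_i$ be the quantities of Lemma 9 for the line $g+tz$ on $[t_i,t_{i+1}]$. The density of $g+tz$ has a 1-Lipschitz logarithm, so $\mathbb E\Lambda_i\le2nl_i$ by Lemma 10. Moreover $l_0\Delta_0\le\|z\|\le2n$, and for $i\ge1$ the optimality of $x_i$ gives

$$l_i\Delta_i\le t_iz'(x_{i+1}-x_i)\le g'(x_i-x_{i+1}).$$

Hence $\sum_il_i\Delta_i\le2n+\|g\|$. Lemma 9 and the Cauchy–Schwarz inequality yield

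$$\mathbb E\,d(x_0,x_m)\le m+\frac4{\sqrt\tau}\Big(\mathbb E\sum_il_i\Delta_i\Big)^{1/2}\Big(\mathbb E\sum_i\frac{\Lambda_i}{l_i}\Big)^{1/2}\le m+4n\sqrt{6m/\tau}.$$

Write $\hat p:=x_m$, and construct $\hat q$ from $q$ in the same way, using the same $g$. Passing through $x(g)$, we get $\mathbb E\,d(\hat p,\hat q)=O(n\sqrt{(\log n)/\tau})$. By thickness, with probability at least $1/2$ both $d(p,\hat p)$ and $d(q,\hat q)$ are $O(n/\sqrt\tau)$. For some $g$ in this event, $d(\hat p,\hat q)$ is at most twice its expectation, and the result follows. □

### 3.3. Monotone Paths

Fix $v\in\mathbb R^n$, let $x^*$ maximize $v'x$ on $P$, and put $G(x):=v'(x^*-x)$.

**Proposition 14.** *Let $0<\delta\le\tau/3$. Suppose that $p\in P$ satisfies $G(p)\le1$ and $\sum_{j\in B}s_j(p)\le\delta^2$ for some basis $B$. Then there is a τ-path $p,p_1,\dots,p_N$ with $N=O(n\tau^{-1/2}\log(n/\delta))$ and*

$$G(p)+2\delta\ge G(p_1)\ge\dots\ge G(p_N),\qquad G(p_N)\le\delta.$$

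*Proof.* Let $Q$ be the set of vertices $q$ that are τ-adjacent to $p$ and satisfy $G(q)\le G(p)+2\delta$. For a vertex $x$, let $D(x)\in[0,+\infty]$ be the least length of a vertex path from $Q$ to $x$ along which $G$ does not increase. Put $\beta:=\sqrt\tau/3$.

In this proof $g$ is an integration variable. For $t\ge\delta$ such that $g+tv$ lies in a cell, write $x_t:=x(g+tv)$ and define

$$\psi(t,g):=g'(x_t-x^*)+G(x_t),\qquad\Phi(t,g):=\beta D(x_t)+\psi(t,g)+\|g\|.$$

Let $Z(t):=\int e^{-\Phi(t,g)}dg$. The optimality of $x_t$ gives

$$0\le tG(x_t)\le g'(x_t-x^*)\le\|g\|, \tag{5}$$

and in particular $\psi\ge0$. We show that $Z(\delta)$ is not too small and that $Z$ decays at most polynomially.

*Step 1: the initial value.* Let $\|g-\sum_{j\in B}a_j\|<\delta^2$, with $g+\delta v$ in a cell, and put $q:=x_\delta$. Then

$$0\le(g+\delta v)'(q-p)\le2\delta^2-\sum_{j\in B}s_j(q)+\delta(G(p)-G(q)).$$

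Hence $G(q)\le G(p)+2\delta\le2$ and $\sum_{j\in B}s_j(q)\le\delta+2\delta^2<\tau$. So $q\in Q$. Since $\|g\|\le n+1$, we get $\Phi(\delta,g)\le2n+4$, and therefore

$$Z(\delta)\ge e^{-2n-4}\delta^{2n}\operatorname{vol}B_n. \tag{6}$$

*Step 2: variation along a line.* Fix $g$ such that the line $g+tv$ is regular and $g+\delta v$ lies in a cell. Call $t\ge\delta$ *admissible* if $g+tv$ lies in a cell.

Let $r<t$ be admissible with $1+t\le2(1+r)$, and let $\Delta,\Lambda$ be the quantities of Lemma 9 on $[r,t]$. The optimality of $x_r$ gives

$$\psi(r,g)-\psi(t,g)=g'(x_r-x_t)+\Delta\ge(1+r)\Delta.$$

We also have

$$4\beta\sqrt{\Delta\Lambda/\tau}\le\sqrt{2\Delta\Lambda}\le(1+r)\Delta+\frac{\Lambda}{2(1+r)}.$$

Since $D(x_t)\le D(x_r)+1+4\sqrt{\Delta\Lambda/\tau}$ by Lemma 9, we obtain

$$\Phi(t,g)\le\Phi(r,g)+\beta+\int_r^t\frac{d\xi}{(1+\xi)\lambda(g+\xi v)}.$$

An arbitrary interval $[r,t]$ with admissible endpoints splits into at most $1+\log_{3/2}\frac{1+t}{1+r}$ intervals of this kind. Since $\beta\le1/3<\log(3/2)$, it follows that

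$$\Phi(t,g)\le\Phi(r,g)+1+\int_r^t\kappa(\xi,g)\,d\xi,\qquad\text{where }\ \kappa(\xi,g):=\frac{1+1/\lambda(g+\xi v)}{1+\xi}. \tag{7}$$

*Step 3: the decay of $Z$.* To remove the additive constant in (7), define for $t\ge\delta$

$$w(t,g):=\sup\Big\{\exp\Big(-\Phi(r,g)-\int_r^t\kappa(\xi,g)\,d\xi\Big)\ \Big|\ r\le t,\ r\text{ admissible}\Big\}.$$

The function $\Phi(\cdot,g)$ is locally constant at admissible times. So the supremum may be restricted to $r=\delta$ and rational $r$, and $w$ is measurable. We have $w\le e^{-\|g\|}$ and, by (7),

$$e^{-\Phi(t,g)}\le w(t,g)\le e^{1-\Phi(t,g)}\qquad\text{for admissible }t. \tag{8}$$

By definition, $w(\xi,g)\ge w(r,g)\exp(-\int_r^\xi\kappa)$ for $\xi\ge r$. Consequently,

$$w(r,g)\le w(t,g)+\int_r^t\kappa(\xi,g)w(\xi,g)\,d\xi\qquad\text{for }\delta\le r\le t. \tag{9}$$

Fix $\xi$. As long as $g+\xi v$ stays in one cell, the vertex $x_\xi$ does not change. So on this set $\Phi(\xi,\cdot)$ is either identically $+\infty$ or 2-Lipschitz. Put $Y(\xi):=\int w(\xi,g)\,dg$. Applying Lemma 10 cell by cell and using (8), we get

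$$\int\kappa(\xi,g)w(\xi,g)\,dg\le\frac{e(1+4n)}{1+\xi}Z(\xi)\le\frac{13n}{1+\xi}Y(\xi).$$

Integrating (9) with respect to $g$ now gives

$$Y(r)\le Y(t)+\int_r^t\frac{13n}{1+\xi}Y(\xi)\,d\xi.$$

The function $Y$ is bounded, so Gronwall's inequality yields $Y(\delta)\le(1+t)^{13n}Y(t)$. By (8),

$$Z(t)\ge e^{-1}(1+t)^{-13n}Z(\delta). \tag{10}$$

*Step 4: conclusion.* Let $t\ge1$. We have $\Phi(t,g)\ge\beta D(x_t)+\|g\|$ and $\int e^{-\|g\|/2}dg=2^nn!\operatorname{vol}B_n$. By (6) and (10), some $g$ satisfies

$$\beta D(x_t)+\tfrac12\|g\|\le\log\big(2^nn!\,e^{2n+5}\delta^{-2n}(1+t)^{13n}\big)=O(n\log(nt/\delta)).$$

Take $t:=(Cn/\delta)^2$, with $C$ a sufficiently large absolute constant. Then (5) gives $G(x_t)\le\|g\|/t\le\delta$, while $D(x_t)=O(n\tau^{-1/2}\log(n/\delta))$. □

## 4. γ-PATHS IN CONVEX SEMI-INFINITE SYSTEMS

### 4.1. The Diameter and Approximate Solutions

In this subsection we rescale the variables so that $\rho\gamma=1/2$, and we put $\tau:=\gamma/2=1/(4\rho)$. For $\eta\le1/4$, the polytope of Lemma 8 has diameter at most one, so Section 3 applies to it.

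*Proof of Theorem 3.* Put $\eta:=\tau/(2n)$. By Lemma 6, at a cost of $2n$ steps we may assume that the two given points $x,y$ are η-vertices. Let $B^x,B^y$ be corresponding bases, and apply Lemma 8 with $I_0:=B^x\cup B^y$.

In the system defining $P$, the slacks of $B^x$ at $x$ add up to less than $2n\eta=\tau$. Hence a vertex $p$ that minimizes this sum over $P$ is τ-adjacent to $x$. Likewise, some vertex $q$ is τ-adjacent to $y$.

Proposition 13 now gives a τ-path from $x$ to $y$ of length $O(n\sqrt{\rho\log n})$. Replace each of its points by the nearest point of $F$. The endpoints do not move, and by Lemma 8 the result is a γ-path. □

*Proof of Theorem 4(i).* We may assume that $x_0$ is not optimal, and scale $c$ so that $\operatorname{gap}(x_0)=1/2$. Put $\delta:=\epsilon\tau/4$, and choose $\eta>0$ with $2n\eta\le\delta^2$ and $\eta\|c\|\le\delta$. Lemma 6 leads from $x_0$ to an η-vertex $y_0$. Let $P$ be given by Lemma 8, where $I_0$ is a basis with slacks below $\eta$ at $y_0$.

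For $v:=-c$, the function $G$ of Section 3.3 differs from $\operatorname{gap}$ by a constant, and $\operatorname{gap}\le G\le\operatorname{gap}+\delta$. So Proposition 14 applies to $p_0:=y_0$ and gives points $p_1,\dots,p_N$. Let $y_i$ be the point of $F$ nearest to $p_i$. Then

$$\operatorname{gap}(y_k)\le\operatorname{gap}(y_i)+3\delta\quad\text{for }i\le k,\qquad\operatorname{gap}(y_N)\le2\delta\le\epsilon/2.$$

Truncate the sequence at the first point whose gap is at most $\epsilon/2$.

It remains to restore exact monotonicity. Fix $x^*\in F^{opt}$ and put $m_k:=\min_{i\le k}\operatorname{gap}(y_i)$. If $\operatorname{gap}(y_k)=m_k$, let $\hat y_k:=y_k$. Otherwise $\epsilon/2<m_k<\operatorname{gap}(y_k)\le m_k+3\delta$, and we let $\hat y_k$ be the point of $[y_k,x^*]$ whose gap is $m_k$. In both cases

$$\|\hat y_k-p_k\|\le\eta+\frac{3\delta}{\epsilon/2}\operatorname{diam}F\le\eta+\frac{3\tau}4\le\tau.$$

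By Lemma 8, the points $\hat y_k$ form a γ-path. It is monotone, starts at $y_0$, and ends with gap at most $\epsilon\operatorname{gap}(x_0)$. The total length is at most $n+N=O(n\sqrt\rho\log(n\rho/\epsilon))$. □

### 4.2. Exact Solutions

The bound just proved diverges as $\epsilon\to0$. We show that, apart from at most $n+1$ short ranges of values of the gap, the intermediate scales can be skipped. We use the following classical fact [6]: if an affine function is nonnegative on a nonempty compact convex set $K\subset\mathbb R^n$, then its value at the centroid of $K$, taken within the affine hull of $K$, is at least $1/(n+1)$ times its maximum on $K$.

*Proof of Theorem 4(ii).* Put $R:=\rho\gamma$, $M:=(n+1)\rho$ and $\epsilon:=1/(8M\rho)$. For $h\ge0$ define

$$F(h):=\{y\in F\mid\operatorname{gap}(y)\le h\},\qquad V(h):=\operatorname{span}\{a_j\mid s_j<\gamma\text{ on }F(h)\}.$$

The space $V(h)$ can only grow as $h$ decreases.

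Let $x$ be a γ-vertex with $G:=\operatorname{gap}(x)>0$. Put $V:=V(G)$ and $H:=\inf\{h\ge0\mid V(h)=V\}$. If $s_j<\gamma$ on $F(H)$, then by compactness $s_j<\gamma$ on $F(h)$ for some $h>H$. It follows that $V(H)=V$.

We claim that a monotone γ-path of length $O(n\sqrt\rho\log(n\rho))$ leads from $x$ to a point with gap at most $H/2$. That point is optimal if $H=0$, and otherwise its space $V(\cdot)$ is strictly larger than $V$. So at most $n+1$ applications of the claim prove the theorem.

By part (i), it is enough to reach, within that number of steps, a γ-vertex with gap at most $(M+1)H/\epsilon$. We may therefore assume that

$$(M+1)H<\epsilon G. \tag{11}$$

Let $y$ be the centroid of $F(H)$. If $a_j\notin V$, then $\max_{F(H)}s_j\ge\gamma$. Hence

$$s_j(y)\ge\frac\gamma{n+1}=\frac RM\qquad\text{whenever }a_j\notin V. \tag{12}$$

So $y\pm w\in F$ for every $w\in V^\perp$ with $\|w\|\le R/M$. These points have nonnegative gap, and $\operatorname{gap}(y)\le H$. Therefore

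$$|c'w|\le MH\qquad\text{for all }w\in V^\perp\text{ with }\|w\|\le R. \tag{13}$$

The polyhedron $[y,x]+V^\perp$ is described by finitely many inequalities with normals in $V$. Add them to the system. The new feasible set $\tilde F:=F\cap([y,x]+V^\perp)$ contains $x$ and $y$, and $x$ is a γ-vertex of the enlarged system.

Every constraint with $s_j<\gamma$ on $F(G)$ has $a_j\in V$, and $[y,x]\subset F(G)$. So it also has $s_j<\gamma$ on $\tilde F$. The normals of these constraints span $V$. Thus the added inequalities do not raise any of the ranks in Definition 1, and every γ-path of the enlarged system is a γ-path of (1).

Apply part (i) and then Lemma 6 to the enlarged system. After $O(n\sqrt\rho\log(n\rho))$ monotone steps we reach a $(\gamma/2)$-vertex $x_1$ of that system with $\operatorname{gap}(x_1)\le H+\epsilon G$. Write

$$x_1=y+\theta(x-y)+w,\qquad\theta\in[0,1],\quad w\in V^\perp.$$

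The vector $w$ is a difference of two points of $F$, so $\|w\|\le R$. By (13), $\operatorname{gap}(x_1)\ge\theta G-MH$. Together with (11), this gives $\theta\le2\epsilon$.

Put $\zeta:=2\epsilon M\le1$ and $x_2:=y+(1-\zeta)w$. If $a_j\in V$, then $s_j(x_2)=s_j(y)\ge0$. If $a_j\notin V$, then (12) and the inequality $s_j(y+w)\ge s_j(x_1)-\theta R$ give

$$s_j(x_2)=\zeta s_j(y)+(1-\zeta)s_j(y+w)\ge\zeta R/M-\theta R\ge0.$$

Thus $x_2\in\tilde F$. Moreover,

$$\|x_2-x_1\|\le(\theta+\zeta)R\le4\epsilon MR=\gamma/2,$$

so $x_2$ is a γ-vertex that is γ-adjacent to $x_1$. Finally, $\operatorname{gap}(x_2)\le(M+1)H$ by (13). We move to $x_2$ if $c'x_2\le c'x_1$, and stay at $x_1$ otherwise. In either case the gap is at most $(M+1)H$, which proves the claim. □

## 5. A LOWER BOUND

We lift a lattice to a paraboloid. The Delaunay triangulation of the lattice we use is the Coxeter triangulation of type $\tilde A_{n-1}$, whose stability is studied in [7]. The property that we need is proved directly.

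Let $n\ge2$ and $\rho\ge288n^2$, and put

$$L:=\sqrt{\rho/(18n)}\ge4\sqrt n,\qquad\gamma:=\frac1{6nL},$$

so that $\rho\gamma=3L$. Let $\nu:=(1,\dots,1)/\sqrt n$, let $\pi$ be the orthogonal projection onto $E:=\nu^\perp$, and let $\Gamma:=\pi(\mathbb Z^n)$. Rounding coordinates shows that every point of $E$ is within $\sqrt n/2$ of the lattice $\Gamma$. Consider the finite system

$$(p\pm L\nu)'x\le\tfrac12(\|p\|^2+L^2),\qquad p\in\Gamma,\ \|p\|\le2L. \tag{14}$$

Its solution set $F$ satisfies $F=-F$ and $\pi(F)\subset F$, and it contains every $y\in E$ with $\|y\|\le L$. Taking $p=0_n$ gives $|\nu'x|\le L/2$ on $F$.

If $y\in E$ and $\|y\|\le5L/4$, then a lattice point $p$ nearest to $y$ has $\|p\|\le2L$, and

$$2p'y-\|p\|^2=\|y\|^2-\|y-p\|^2\ge\|y\|^2-L^2/64.$$

So no $y\in E$ with $\|y\|=5L/4$ is feasible. By convexity, $\|\pi x\|<5L/4$ on $F$, and hence $\operatorname{diam}F\le3L=\rho\gamma$.

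For $x\in F$, let $S(x)$ be the set of those $p\in\Gamma$ for which $p+L\nu$ or $p-L\nu$ belongs to $W_L(x,\gamma)$.

**Lemma 15.** *Let $x\in F$ and $p,q\in S(x)$. Then $\|p-\pi x\|\le\sqrt{n/2}$, and for all $i,j$ the integers $p_i-p_j$ and $q_i-q_j$ differ by at most one.*

*Proof.* Put $y:=\pi x$, and let $\bar p\in\Gamma$ be nearest to $y$. The normals in (14) have norm less than $3L$, so one of the two inequalities of $p$ has slack less than $3L\gamma=1/(2n)$ at $x$. The inequality of $\bar p$ with the same sign belongs to (14) and holds at $x$. Subtracting, we obtain

$$\|y-p\|^2<\operatorname{dist}(y,\Gamma)^2+1/n. \tag{15}$$

The right-hand side is at most $n/4+1/n\le n/2$, which proves the first statement.

Put $d:=q-p$ and suppose that $d_i-d_j\ge2$ for some $i,j$. Let $\chi\in\{0,1\}^n$ indicate the largest coordinates of $d$, and put $w:=\pi\chi\in\Gamma$. For $u,v\in E$ one has $u'v=\frac1n\sum_{i<j}(u_i-u_j)(v_i-v_j)$. Hence

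$$\begin{aligned}\|y-p\|^2+\|y-q\|^2-\|y-p-w\|^2-\|y-q+w\|^2&=2w'(d-w)\\&=\frac2n\sum_{\chi_i=1,\ \chi_j=0}(d_i-d_j-1)\ \ge\ \frac2n.\end{aligned}$$

Since $p+w$ and $q-w$ belong to $\Gamma$, this contradicts (15) applied to $p$ and to $q$. □

*Proof of Theorem 5.* Let $k:=\lfloor n/2\rfloor$, let $e_1,\dots,e_n$ be the unit vectors, and put $c:=\sum_{i\le k<j}(e_i-e_j)$. Then $c\in E$ and $\|c\|^2=nk(n-k)\ge2n^3/9$. For a γ-vertex $x$ define

$$\Psi(x):=\sum_{i\le k<j}\ \max_{p\in S(x)}(p_i-p_j).$$

We first show that $|\Psi(x)-\Psi(y)|\le2$ whenever $x$ and $y$ are γ-adjacent. The vectors $p\pm L\nu$ with $p\in S:=S(x)\cap S(y)$ have rank at least $n-1$. So $S$ is nonempty and its affine hull has dimension at least $n-3$.

By Lemma 15, if $p_i-p_j$ is not constant on $S$, then the corresponding terms of $\Psi(x)$ and $\Psi(y)$ are equal. If it is constant, they differ by at most one. The vectors $e_i-e_j$ for which it is constant lie in a subspace of $E$ of dimension at most two. Any three distinct vectors $e_i-e_j$ with $i\le k<j$ are linearly independent, because three edges of a bipartite graph form a forest. Hence at most two terms differ, as claimed.

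Next, for $p\in S(x)$, Lemma 15 gives

$$0\le\Psi(x)-c'p\le k(n-k)\le\tfrac12\sqrt n\,\|c\|,\qquad|c'p-c'x|\le\sqrt{n/2}\,\|c\|.$$

Consequently, every γ-path $x_0,\dots,x_N$ satisfies

$$c'(x_0-x_N)\le2N+2\sqrt n\,\|c\|.$$

Let $x_0$ be an extreme point that maximizes $c'x$ on $F$, so that $c'x_0\ge L\|c\|$. Since $F=-F$, the condition $\operatorname{gap}(x_N)\le\frac12\operatorname{gap}(x_0)$ means that $c'x_N\le0$. Therefore

$$N\ge\frac{(L-2\sqrt n)\|c\|}2\ge\frac{L\|c\|}4\ge\frac{n\sqrt\rho}{36}.\qquad\square$$

## REFERENCES

1. E. J. Anderson, M. A. Goberna, and M. A. López (2001). Simplex-like trajectories on quasi-polyhedral sets. *Math. Oper. Res.* 26:147–162.
2. E. J. Anderson and A. S. Lewis (1989). An extension of the simplex algorithm for semi-infinite linear programming. *Math. Programming* 44:247–269.
3. E. Bach, A. E. Black, S. Huiberts, and S. Kafer (2026). Beyond smoothed analysis: Analyzing the simplex method by-the-book. In: *Proceedings of the 58th Annual ACM Symposium on Theory of Computing.* arXiv:2510.21613.
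4. E. Bach and S. Huiberts (2025). Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
5. N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier (2014). On sub-determinants and the diameter of polyhedra. *Discrete Comput. Geom.* 52:102–115.
6. T. Bonnesen and W. Fenchel (1934). *Theorie der konvexen Körper.* Springer, Berlin.
7. A. Choudhary, S. Kachanovich, and M. Wintraecken (2020). Coxeter triangulations have good quality. *Math. Comput. Sci.* 14:141–176.
8. D. Dadush and N. Hähnle (2016). On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.* 56:882–909.
9. M. A. Goberna and M. A. López (1998). *Linear Semi-infinite Optimization.* Wiley, Chichester, UK.
10. M. A. Goberna, M. A. López, and M. I. Todorov (2003). Extended active constraints in linear optimization with applications. *SIAM J. Optim.* 14:608–619.
11. M. A. Goberna, M. A. López, and M. I. Todorov (2003). A sup-function approach to linear semi-infinite optimization. *J. Math. Sci. (N.Y.)* 116:3359–3368.
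12. G. Kalai and D. J. Kleitman (1992). A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.* 26:315–316.
13. T. Kitahara and S. Mizuno (2013). A bound for the number of different basic solutions generated by the simplex method. *Math. Program.* 137:579–586.
14. D. G. Larman and C. A. Rogers (1970). Paths in the one-skeleton of a convex body. *Mathematika* 17:293–314.
15. J. E. Martínez-Legaz, M. I. Todorov, and C. A. Zetina (2014). γ-Active constraints in convex semi-infinite programming. *Numer. Funct. Anal. Optim.* 35:1078–1094.
16. R. T. Rockafellar (1970). *Convex Analysis.* Princeton University Press, Princeton, NJ.
17. F. Santos (2012). A counterexample to the Hirsch conjecture. *Ann. of Math.* 176:383–412.
18. R. L. Smith and C. T. Ryan (2026). A geometric simplex method in infinite-dimensional spaces. arXiv:2603.06948.
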